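# Insuring the Weakest of Many Online Agents via Free Riding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of federated online prediction of Yang, Emerson, Tavakoli and Kratsios, the theory concerns the agent with the largest expected cost, while the experiments record the weakest agent of each run. We study the gap between the optimal values of these two criteria, for $T$ stationary rounds and $N\ge T^2$ agents. An inefficient Nash equilibrium turns out to make the gap smaller. If the social optimum is an equilibrium, the gap has order $\sqrt{T\log N}$ (until it saturates at $T$), even under central control. If an agent can gain $\Delta>0$ per round by free riding, a decentralized policy uses this gain as insurance and reduces the gap to $O(\log N)$, which is sharp in general. If idling is cheaper than cooperating, the gap is $\frac{\sigma^2}{4\Delta}\log T+O(1)$ uniformly in $N$, where $\sigma^2$ is the variance rate of an agent's cost. Our policy is then within an additive constant of the best centralized policy.

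## 1 Introduction

A federated ensemble is often judged by its weakest client. Yang, Emerson, Tavakoli and Kratsios [1] study $N$ agents, each of which steers its prediction through a random encoder and mixes it with the ensemble mean. Write $\mathcal J_n$ for the realized cost of agent $n$. Their criterion, the *under-performer regret*, is $\max_n\mathbb E\mathcal J_n$, and they propose Nash equilibrium as the way to minimize it.

Their experiments take the two operations in the other order: the largest error is found in each run and then averaged over runs. The corresponding criterion is $\mathbb E\max_n\mathcal J_n$. For identical agents under a symmetric policy, the first criterion is just the average cost, while the second also counts bad luck.

> **How much more must the weakest agent of a run pay than the weakest agent on average, and does an efficient Nash equilibrium help it?**

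Independent fluctuations suggest the answer $\sqrt{T\log N}$, and the model has no money or resource with which to compensate anyone. However, when the social optimum is not an equilibrium, every agent does some unrewarded work for the others. An unlucky agent can be excused from this work and a lucky one can do extra, leaving the mean field unchanged.

**Contributions.** We identify an explicit number $\Delta\ge0$ that decides whether Nash equilibrium is efficient (Theorem 1). We turn the observation above into a decentralized policy (Algorithm 1), and prove matching lower bounds against all centralized policies. This gives three regimes, two of them with sharp constants (Theorem 2).

**Organization of the Paper.** Section 2 describes the model. Section 3 presents the policy and its guarantees, and Section 4 works out an example. Section 5 discusses limitations. The appendices contain the proofs.

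### 1.1 Related Work

**Equilibria and Social Optima in Mean-Field Models.** Decentralized social optima in linear-quadratic models were constructed in [2]. The inefficiency of mean-field equilibria is quantified in [3, 4]. These results, like the theorems of [1], concern expected costs. We know of no earlier result that relates this inefficiency to the largest realized cost.

**Re-Solving and Logarithmic Losses.** Spreading each shock evenly over the remaining horizon, so that the control is a martingale, is a classical idea in consumption smoothing [5] and dynamic pricing [6]. We borrow it. Logarithmic losses are known in knapsack, pricing and multisecretary problems [6, 7, 8, 9], and re-solving is within a constant of optimal in the pricing problem of [8]. Those works control the expected loss of one decision maker. Here we must control the worst of arbitrarily many paths, and we find the exact coefficient of the logarithm.

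**Helping the Worst-Off Agent.** Balseiro and Xia [10] obtain bounded regret against the hindsight optimum for realized egalitarian welfare, with a fixed set of agents and finitely many resource types. Tang and Tsai [11] solve Aldous' problem of sharing a drift among Brownian particles. In load balancing, a slight preference for lighter bins reduces the excess load of the fullest bin to logarithmic order [12]. In these models something is explicitly allocated among the agents. Ours interact only through their mean, and whether they can insure each other is part of the question.

### 1.2 Notation and Conventions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|v|_W^2=v^\top Wv$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. For a family indexed by agents, $\langle X\rangle=\frac1N\sum_nX^n$ and $\tilde X^n=X^n-\langle X\rangle$. Unless indicated, sums over time run from $0$ to $T-1$, and $s_t=T-t$.

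**Throughout, $N\ge T^2$.** Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the model parameters. They do not depend on $N$, $T$ or the policy being bounded. The standard inequalities that we invoke by name can be found in [13].

## 2 Preliminaries

### 2.1 The Finite Population Model

As in [1], the predictions satisfy $Y^n_0=y_0$ and

$$Y^n_{t+1}=\theta Y^n_t+\bar\theta\langle Y_t\rangle+Z^n_t\beta^n_t\in\mathbb R^{d_y}.$$

We use the cost of [1] without discounting. For $\kappa,\bar\kappa,\gamma>0$,

$$\mathcal J_n=\sum_t\Big(\kappa|y_{t+1}-Y^n_{t+1}|^2+\bar\kappa|Y^n_{t+1}-\langle Y_{t+1}\rangle|^2+\gamma|\beta^n_t|^2\Big).$$

Let $\mathcal F_t$ be generated by all agents' encodings $Z^n_j$ with $j<t$ and an independent random seed. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A profile $\beta$ is *admissible* if each $\beta^n_t$ is square integrable and $\mathcal F_t$-measurable. This allows fully centralized control. Our object is

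$$\mathrm{Gap}_{N,T}=\inf_\beta\mathbb E\max_n\mathcal J_n-\inf_\beta\max_n\mathbb E\mathcal J_n .$$

**Assumption 1 (Stationarity).** The $Z^n_t$ are independent copies of a bounded random $d_y\times d_z$ matrix $Z$, and $M=\mathbb EZ$ has rank $d_y$. Moreover $\|\theta\|<1$, and the target satisfies $y_{t+1}=\Theta y_t+b$, where $\Theta=\theta+\bar\theta$.

This covers constant targets. It also covers linear trends when $\bar\theta=I-\theta$, the calibration used in the experiments of [1].

Put $\xi=Z-M$ and $\hat\kappa=\kappa+\bar\kappa$, and let $M^+$ be a right inverse of $M$. Let $P\succeq\hat\kappa I$ solve the Riccati equation

$$P=\hat\kappa I+\theta^\top PA,\qquad A=\theta+MK,\qquad K=-S^{-1}M^\top P\theta,\qquad S=\gamma I+\mathbb E[Z^\top PZ].$$

We take the limit of the Riccati iteration started at $\hat\kappa I$, which is increasing and, since $\|\theta\|<1$, bounded. With $R=\gamma I+\mathbb E[\xi^\top P\xi]=S-M^\top PM$, completing the square gives

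$$|v|_R^2+|\theta x+Mv|_P^2=|x|^2_{P-\hat\kappa I}+|v-Kx|_S^2. \tag{1}$$

The socially optimal steady state $(m_*,\beta_*)$ is the minimizer in

$$c_*=\min\{\kappa|m|^2+|\beta|_R^2:\ m=\Theta m+M\beta-b\}.$$

Its Lagrange multiplier $p$ satisfies $\kappa m_*=(I-\Theta)^\top p$ and $R\beta_*=-M^\top p$. In the coordinates $x^n_t=Y^n_t-y_t-m_*$ and $e_t=\langle x_t\rangle$, the dynamics read

$$x^n_{t+1}=\theta x^n_t+\bar\theta e_t+Z^n_t\beta^n_t-M\beta_*,\qquad x_0^n=-m_*. \tag{2}$$

**Assumption 2 (Stability).** For some $\rho\in(0,1)$, we have $\|\theta\|\le\rho$ and $\|\theta+ZK\|\le\rho$ almost surely.

This holds if $\theta=0$, or if $\gamma$ is large enough. It implies $\|A\|\le\rho$.

### 2.2 One Agent in a Frozen Mean Field

A *frozen agent* follows (2) with $e\equiv0$ and $x_0=0$. Its cost in round $t$ is

$$g_t=\kappa|m_*+x_{t+1}|^2+\bar\kappa|x_{t+1}|^2+\gamma|\beta_t|^2.$$

Define

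$$r=(I-A^\top)^{-1}\bar\theta^\top p,\qquad k=S^{-1}M^\top r,\qquad \Delta=|k|_S^2,$$

$$H(x)=|x|_P^2+2(p-r)^\top x,\qquad h(x)=H(x)-\hat\kappa|x|^2-2\kappa m_*^\top x.$$

**Proposition 1 (Cost Decomposition).** *Let $\zeta_{t+1}=H(x_{t+1})-\mathbb E_tH(x_{t+1})$. Every frozen agent satisfies*

$$g_t+h(x_{t+1})-h(x_t)=c_*-\Delta+|\beta_t-\beta_*-Kx_t-k|_S^2+\zeta_{t+1}. \tag{3}$$

*Proof.* See Appendix A. ∎

Three behaviours matter.

- A **compliant** agent plays $\beta_*+Kx_t$ and pays $c_*$ per round in the long run. We mark its quantities with a superscript $\circ$.
- A **selfish** agent plays $\beta_*+Kx_t+k$ and pays $c_*-\Delta$. Thus $\Delta$ is the gain from free riding.
- An **idle** agent plays $0$. Its state converges to $x_{\rm idle}=-(I-\theta)^{-1}M\beta_*$, and its cost per round to $c_{\rm idle}=\kappa|m_*+x_{\rm idle}|^2+\bar\kappa|x_{\rm idle}|^2$. By (3), $c_{\rm idle}\ge c_*-\Delta$.

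Since $M^\top$ is injective, $\Delta=0$ exactly when $\bar\theta^\top p=0$. In particular $\Delta=0$ if $\bar\theta=0$, and $\Delta>0$ if $\bar\theta$ is invertible and $b\neq0$.

**Assumption 3 (Nondegeneracy).** The variance rate $\sigma^2=\lim_t\mathbb E(\zeta_t^\circ)^2$ is positive.

The limit exists by Appendix A. Assumptions 1–3 are in force from now on.

## 3 Main Results

### 3.1 The Decentralized Insurance Policy

Each agent simulates a frozen agent $\hat x$ using its own encodings. It also keeps two numbers: a degree of selfishness $u_t$, which rises after bad luck, and the accumulated cost $\pi_t$ of adjusting $u_t$. The only population statistic it observes is the mean prediction.

> **Algorithm 1 (Insurance by Free Riding, agent $n$, for $\Delta>0$).**
>
> **Input:** $T_0\ge1$, $\bar u\in(0,\frac12]$, $B\in[0,\infty]$. Put $\ell_t=s_t+T_0$, $\hat x_0=0$ and $u_0=\pi_0=0$.
>
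> **For** $t=0,\dots,T-1$:
>
> 1. The agent is *active* if $|u_t|\le\bar u$ and $\pi_t\le B$. Set $\hat\beta_t=\beta_*+K\hat x_t+u_tk$ if active, and $\hat\beta_t=0$ otherwise.
> 2. Play $\beta^n_t=\hat\beta_t-M^+\bar\theta e_t$.
> 3. Set $\hat x_{t+1}=\theta\hat x_t+Z^n_t\hat\beta_t-M\beta_*$ and $\zeta_{t+1}=H(\hat x_{t+1})-\mathbb E_tH(\hat x_{t+1})$.
> 4. If inactive, leave $u$ and $\pi$ unchanged. If active, set
> $$u_{t+1}=u_t+\frac{\zeta_{t+1}}{2\Delta\ell_{t+1}(1-u_t)},\qquad \pi_{t+1}=\pi_t+\Delta\ell_{t+1}(u_{t+1}-u_t)^2.$$

The *compliant profile* omits step 4, so that $u\equiv\pi\equiv0$. It is defined for $\Delta=0$ as well.

### 3.2 Main Guarantees

We first settle the expected-cost criterion. As in [1, Section 2], a deviation leaves the other agents' control processes fixed. A profile is *$\varepsilon$-Nash* if no agent can lower its expected cost by more than $\varepsilon$.

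**Theorem 1 (Nash Equilibrium Is Efficient Exactly When $\Delta=0$).** *We have $\inf_\beta\max_n\mathbb E\mathcal J_n=Tc_*+O(1)$, and the compliant profile attains this. Suppose also that $\|\Theta\|\le1$.*

*(i) If $\Delta=0$, the compliant profile is $C$-Nash.*

*(ii) If $\Delta>0$, every $\varepsilon$-Nash profile has $\max_n\mathbb E\mathcal J_n\ge Tc_*+cT-C(1+\varepsilon)$.*

*Proof.* See Appendix D. ∎

Proposition 1 of [1] identifies Nash equilibria with minimizers of the under-performer regret when all agents have the same cost functional. The costs here are symmetric but not identical, and (ii) shows that the identification does not extend to them.

**Theorem 2 (Three Regimes for the Weakest Agent).** *The following hold for all sufficiently large $T$ and all $N\ge T^2$.*

*(i) If $c_{\rm idle}<c_*$, which forces $\Delta>0$, then*

$$\mathrm{Gap}_{N,T}=\frac{\sigma^2}{4\Delta}\log T+O(1).$$

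*Algorithm 1 with $T_0=1$, $\bar u=(c_*-c_{\rm idle})/(2\Delta)$ and $B=\frac{\sigma^2}{4\Delta}\log T$ minimizes $\mathbb E\max_n\mathcal J_n$ up to $O(1)$.*

*(ii) If $\Delta>0$, then $\frac{\sigma^2}{4\Delta}\log T-C\le\mathrm{Gap}_{N,T}\le C\min\{T,\log N\}$. If moreover $c_{\rm idle}>c_*$ and $\mathbb P(Z=0)>0$, then*

$$\mathrm{Gap}_{N,T}\asymp\min\{T,\log N\}.$$

*The upper bound is attained by Algorithm 1 with $\bar u=\frac12$, $B=\infty$ and $T_0=\lceil c_1\log N\rceil$, for a large constant $c_1$.*

*(iii) If $\Delta=0$, then*

$$\mathrm{Gap}_{N,T}\asymp\min\{T,\sqrt{T\log N}\}.$$

*If $\log T=o(\log N)$ and $\log N=o(T)$, then $\mathrm{Gap}_{N,T}\sim\sigma\sqrt{2T\log N}$. The compliant profile attains both estimates.*

*Proof.* The upper bounds are proved in Appendix B and the lower bounds in Appendix C. They are assembled in Appendix D. ∎

The condition $\mathbb P(Z=0)>0$ says that an encoder can fall silent. This happens for the hard-sigmoid encoders with Gaussian noise used in [1].

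## 4 A Worked Example

Take $d_y=d_z=1$, $\theta=0$ and $\kappa=\bar\kappa=\frac12$, and let $Z$ be Bernoulli with mean $\frac23$. Then $P=1$ and $K=0$.

First let $\bar\theta=1$ and $y_t=t$. We find $m_*=0$, $\beta_*=\frac32$, $H(x)=x^2$, and

$$c_*=\tfrac94\gamma+\tfrac12,\qquad c_{\rm idle}=1,\qquad \Delta=\frac{c_*^2}{1+c_*},\qquad \sigma^2=\tfrac18 .$$

For $\gamma<\frac29$ the gap has order $\min\{T,\log N\}$. For $\gamma>\frac29$ it is bounded in $N$. At $\gamma=\frac23$, for instance, it equals $\frac3{128}\log T+O(1)$.

Now let $\bar\theta=0$ and $y_t\equiv1$. Then $\Delta=0$, $m_*<0<\beta_*$ and $\sigma^2=\frac29\beta_*^2(m_*-\beta_*/3)^2>0$, so regime (iii) applies. For the same target, any sufficiently small fixed $\bar\theta>0$ gives $\Delta>0$ and reduces the gap to $O(\log N)$.

## 5 Conclusions, Limitations, and Future Work

The mixing term $\bar\theta\langle Y_t\rangle$ makes Nash equilibrium inefficient, and it also lets cooperating agents insure each other. The insurance is a cooperative protocol, not an equilibrium.

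Our results require stationarity, bounded encodings that are independent over agents and time, pathwise stability, undiscounted costs and $N\ge T^2$. We have not found the leading constant in regime (ii). When $\Delta>0$, the exact order remains open in two cases: $c_{\rm idle}=c_*$, and $c_{\rm idle}>c_*$ with encoders that never fall silent. The general bounds of Theorem 2(ii) apply to both.

## A Proofs of the Preliminary Results

*Proof of Proposition 1.* Write $x=x_t$, $v=\beta_t-\beta_*$, $w=v-Kx$ and $q=p-r$. Then $x_{t+1}=\theta x+Mv+\xi_t\beta_t$ and

$$g_t+h(x_{t+1})=\kappa|m_*|^2+\gamma|\beta_t|^2+H(x_{t+1}).$$

By (1) and $R\beta_*=-M^\top p$, the conditional expectation of the right side is

$$c_*+|x|_{P-\hat\kappa I}^2+|w|_S^2-2r^\top Mw+2(\theta^\top q-K^\top M^\top r)^\top x.$$

Now $\theta^\top q-K^\top M^\top r=\theta^\top p-A^\top r=\Theta^\top p-r=q-\kappa m_*$. So the terms in $x$ sum to $h(x)$. The terms in $w$ sum to $|w-k|_S^2-\Delta$. ∎

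**The compliant agent.** Its state satisfies $x^\circ_{t+1}=(\theta+Z_tK)x^\circ_t+\xi_t\beta_*$. Hence it is bounded and $\mathbb Ex_t^\circ=0$. By (3), its total cost is

$$\mathcal J^\circ=Tc_*+\sum_t\zeta^\circ_{t+1}+O(1). \tag{4}$$

The state $x^\circ_{t+1}$ is within $C\rho^t$ of the chain restarted from $0$ at time $1$, which has the law of $x_t^\circ$. Also $\mathbb E_t(\zeta^\circ_{t+1})^2$ is a fixed polynomial in $x_t^\circ$. Therefore $\sigma^2$ exists and

$$\mathbb E(\zeta^\circ_{t+1})^2=\sigma^2+O(\rho^t). \tag{5}$$

Call a family $(X_t)$ of functions of one agent's encodings *local* if $|X_t|\le C$ and changing $Z_j$ within its support changes $X_t$ by at most $C\rho^{|t-j|}$. In that case

$$|\mathbb E_{j+1}X_t-\mathbb E_jX_t|\le C\rho^{|t-j|}. \tag{6}$$

By Assumption 2, every fixed polynomial in $(x^\circ_t,Z_t)$ is local. We also use the bound $\sum_j\rho^{|t-j|}s_j^{-a}\le Cs_t^{-a}$ for $0\le a\le1$, which follows from $s_t\le s_j(1+|t-j|)$.

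## B Proofs for the Decentralized Policy

Let $\hat{\mathcal J}_n$ be the total cost of the frozen agent simulated by agent $n$. The simulations are independent across agents. Assumption 2 bounds $\hat x$, $\hat\beta$ and $\zeta$ uniformly in $(T_0,\bar u,B)$. In particular $\hat{\mathcal J}_n\le CT$.

Let $\tau$ be the first inactive time, with $\tau=T$ if there is none. An inactive agent stays inactive. The process $u$ is a martingale with $|u_{t+1}-u_t|\le C/\ell_{t+1}$. It is bounded, because it stops once $|u_t|>\bar u$.

**Lemma 1 (From the Frozen Agent to the Population).** *Suppose $\sum_t\mathbb P(\tau\le t)\le C$, as holds trivially for the compliant profile. Then*

$$\sum_{t\le T}\|e_t\|_2\le C\qquad\text{and}\qquad\mathbb E\max_n|\mathcal J_n-\hat{\mathcal J}_n|\le C.$$

*Proof.* Since $\mathbb Eu_t=0$, we have $\mathbb E\hat x_{t+1}=A\,\mathbb E\hat x_t+O(\mathbb P(\tau\le t))$. Thus $\sum_{t\le T}|\mathbb E\hat x_t|\le C$. By independence and $N\ge T^2$, also $\sum_{t\le T}\|\langle\hat x_t\rangle\|_2\le C$.

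Put $\delta^n=x^n-\hat x^n$. By (2) and step 2,

$$\delta^n_{t+1}=\theta\delta^n_t-\xi^n_tM^+\bar\theta e_t,\qquad \delta_0^n=-m_* .$$

Hence $\|\langle\delta_{t+1}\rangle\|_2\le\rho\|\langle\delta_t\rangle\|_2+CN^{-1/2}\|e_t\|_2$. Since $e_t=\langle\hat x_t\rangle+\langle\delta_t\rangle$, the sum $\Sigma=\sum_{t\le T}\|e_t\|_2$ satisfies $\Sigma\le C+CN^{-1/2}\Sigma$. This bounds $\Sigma$ for large $N$. For bounded $N$, the horizon is bounded and the bound is immediate.

Finally, $\max_n|\delta^n_t|\le C\rho^t+C\sum_{j<t}\rho^{t-j}|e_j|$. Expanding the squares in the cost gives

$$\max_n|\mathcal J_n-\hat{\mathcal J}_n|\le C+C\sum_{t\le T}(|e_t|+|e_t|^2).$$

The expectation is at most $C(1+\Sigma+\Sigma^2)$. ∎

**Lemma 2 (Pathwise Cost Bound).** *Under Algorithm 1, almost surely,*

$$\hat{\mathcal J}\le Tc_*+2\Delta\bar uT_0+(T-\tau)(2\Delta\bar u+c_{\rm idle}-c_*)+\pi_\tau+C.$$

*Proof.* Put $f(u)=2u-u^2$. We claim that for $t\le\tau$,

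$$\sum_{j<t}(g_j-c_*)+h(\hat x_t)=\Delta\ell_tf(u_t)+\pi_t.$$

Both sides vanish at $t=0$. By (3), the increment of the left side is $\zeta_{t+1}-\Delta f(u_t)$. Since $f(u')-f(u)+(u'-u)^2=2(1-u)(u'-u)$, step 4 gives the same increment on the right.

The agent is active at time $\tau-1$, so $\ell_\tau f(u_\tau)\le2\ell_\tau|u_\tau|\le2\bar u\ell_\tau+C$. After $\tau$ the state converges geometrically to $x_{\rm idle}$, so the remaining cost is at most $(T-\tau)c_{\rm idle}+C$. ∎

**Proposition 2.** *With the parameters of Theorem 2(i), $\mathbb E\max_n\mathcal J_n\le Tc_*+\frac{\sigma^2}{4\Delta}\log T+C$. With those of Theorem 2(ii), $\mathbb E\max_n\mathcal J_n\le Tc_*+C\min\{T,\log N\}$ for $T\ge2$.*

*Proof.* Azuma's inequality gives

$$\mathbb P(|u_t|>\bar u)\le2e^{-c\bar u^2\ell_t}. \tag{7}$$

*Parameters of (ii).* For large $c_1$, (7) gives $\mathbb P(\tau<T)\le2N^{-2}$. Also $\pi_T\le C\sum_t1/\ell_{t+1}\le C\log N$. By Lemma 2, with probability at least $1-2/N$, every $\hat{\mathcal J}_n$ is at most $Tc_*+C\log N$. Combine this with $\hat{\mathcal J}_n\le CT$ and Lemma 1.

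*Parameters of (i).* We have $\bar u\le\frac12$ because $c_{\rm idle}\ge c_*-\Delta$. Since $\pi_\tau\le B+C$, Lemma 2 gives $\hat{\mathcal J}_n\le Tc_*+B+C$ almost surely, for every $n$. It remains to check the hypothesis of Lemma 1. By (7), it suffices to show that $\sum_t\mathbb P(\pi_t>B)\le C$.

Here $\ell_{j+1}=s_j$ and $\|u_j\|_2\le Cs_j^{-1/2}$. Put $U_j=\sum_{i\le j}\rho^{j-i}|u_i|$, so that $\|U_j\|_2\le Cs_j^{-1/2}$. While the agent is active,

$$\hat x_{j+1}-x^\circ_{j+1}=(\theta+Z_jK)(\hat x_j-x_j^\circ)+u_jZ_jk.$$

So for $j<\tau$ we have $|\hat x_j-x_j^\circ|\le CU_j$, and hence $\zeta_{j+1}^2/(1-u_j)^2\le(\zeta^\circ_{j+1})^2+CU_j$. Since $\sum_{j<t}1/s_j\le\log(T/s_t)$,

$$\pi_t\le B-\frac{\sigma^2}{4\Delta}\log s_t+\Xi_t,\qquad \Xi_t=\sum_{j<t}\frac{(\zeta^\circ_{j+1})^2-\sigma^2+CU_j}{4\Delta s_j}.$$

The terms $U_j$ contribute at most $C\sum_{j<t}s_j^{-3/2}\le Cs_t^{-1/2}$ to $\|\Xi_t\|_2$. The rest of $\Xi_t$ has mean $O(1/s_t)$ by (5). By locality and the Efron–Stein inequality, its variance is at most $C\sum_{j<t}s_j^{-2}\le C/s_t$. Chebyshev's inequality now gives

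$$\mathbb P(\pi_t>B)\le\frac C{s_t\log^2s_t}\qquad(s_t\ge2),$$

which is summable. ∎

The next lemma is a standard moderate-deviation estimate (compare [14]).

**Lemma 3 (Maxima of Compliant Costs).** *Put $m(N',T)=\mathbb E\max_{n\le N'}\mathcal J_n^\circ-Tc_*$. Then $m(N',T)\le C+C\min\{T,\sqrt{T\log N'}\}$. If $N'\to\infty$ and $\log N'=o(T)$, then $m(N',T)\sim\sigma\sqrt{2T\log N'}$.*

*Proof.* By (4) we may work with $W=\sum_t\zeta^\circ_{t+1}$. Its increments are bounded, so $|W|\le CT$ and $\mathbb Ee^{zW}\le e^{Cz^2T}$. The first claim follows from

$$\mathbb E\max_{n\le N'}W^n\le z^{-1}(\log N'+\log\mathbb Ee^{zW}),\qquad z>0. \tag{8}$$

Let $V=\sum_t\mathbb E_t(\zeta^\circ_{t+1})^2$. Taylor expansion of the conditional exponential moments gives $\log\mathbb Ee^{zW-z^2V/2}=O(|z|^3T)$ for $|z|\le1$. Locality, (5) and the bounded differences inequality give $\log\mathbb Ee^{yV}=y\sigma^2T+O(|y|+y^2T)$. For fixed $a>1$, apply Hölder's inequality to

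$$e^{zW}=\big(e^{azW-a^2z^2V/2}\big)^{1/a}e^{az^2V/2},\qquad e^{zW/a-z^2V/(2a^2)}=\big(e^{zW}\big)^{1/a}e^{-z^2V/(2a^2)}.$$

As $z\to0$ and $T\to\infty$, the ratio of $\log\mathbb Ee^{zW}$ to $\sigma^2z^2T/2$ therefore lies between $1/a-o(1)$ and $a+o(1)$. So it tends to $1$, and (8) gives the sharp upper bound.

For the lower bound we use the Gärtner–Ellis theorem [15, Theorem 2.3.6] in the following form. If $a_j\to\infty$ and $a_j^{-1}\log\mathbb Ee^{a_jvX_j}\to\sigma^2v^2/2$ for all real $v$, then $a_j^{-1}\log\mathbb P(X_j>x)\to-x^2/(2\sigma^2)$ for $x>0$. Applied to $W/\sqrt{T\log N'}$ with speed $\log N'$, it gives

$$\mathbb P\big(W>x\sigma\sqrt{2T\log N'}\big)=(N')^{-x^2+o(1)}.$$

For $0<x<1$, the maximum exceeds this level with probability tending to one. Its negative part has expectation at most $\mathbb E|W|\le C\sqrt T$. ∎

## C Proofs of the Lower Bounds for Centralized Policies

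### C.1 Expansion Around Compliance

Fix an admissible profile. Couple each agent with the compliant frozen agent driven by the same encodings. Dropping the agent index, put $\delta=x-x^\circ$ and $a=\beta-\beta^\circ$. Then

$$\delta_{t+1}=\theta\delta_t+Z_ta_t+\bar\theta e_t,\qquad\delta_0=e_0=-m_*.$$

Define

$$\mu_t=\sum_{j=t}^{T-1}(\theta^\top)^{j-t}(\kappa m_*+\hat\kappa x^\circ_{j+1}),\qquad G_t=Z_t^\top\mu_t+\gamma\beta_t^\circ,\qquad F_t=\bar\theta^\top\mu_{t+1}-\bar\kappa x^\circ_{t+1},$$

with $\mu_T=0$. These families are local. Expanding the cost and solving the recursion for $\delta$ gives the exact identity

$$\mathcal J=\mathcal J^\circ+2L+\sum_tD_t,\qquad L=-\mu_0^\top\Theta m_*+\sum_t(G_t^\top a_t+F_t^\top e_{t+1}), \tag{9}$$

where

$$D_t=\kappa|\delta_{t+1}|^2+\bar\kappa|\delta_{t+1}-e_{t+1}|^2+\gamma|a_t|^2\ge c\big(|\delta_{t+1}|^2+|e_{t+1}|^2+|a_t|^2\big).$$

Set

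$$d_t=\mathbb E\langle D_t\rangle,\qquad \mathcal D=\sum_td_t,\qquad\mathcal E=1+\sum_t\frac{\sqrt{d_t}}{s_t}.$$

Also set $r_0=(I-\theta^\top)^{-1}\bar\theta^\top p$ and $q_0=p-r_0=(I-\theta^\top)^{-1}\kappa m_*$.

**Lemma 4.** *We have $\mathbb E_tG_t=-M^\top r_0+O(\rho^{s_t})$, $\mathbb EF_t=\bar\theta^\top q_0+O(\rho^{s_t})$ and $\mathbb E\langle L\rangle=O(\mathcal E)$. Consequently*

$$\mathbb E\langle\mathcal J\rangle\ge Tc_*+\mathcal D/2-C. \tag{10}$$

*Proof.* The Riccati equation gives $P=\hat\kappa\sum_{i\ge0}(\theta^\top)^iA^i$. Hence $\mathbb E_{t+1}\mu_t=q_0+Px^\circ_{t+1}+O(\rho^{s_t})$. This gives the formula for $\mathbb EF_t$. The formula for $\mathbb E_tG_t$ follows from

$$\mathbb E_t[Z_t^\top Px^\circ_{t+1}]+\gamma\beta_t^\circ=M^\top P\theta x_t^\circ+S\beta_t^\circ-M^\top PM\beta_*=R\beta_*=-M^\top p.$$

By independence, $\|\langle F_t\rangle-\mathbb EF_t\|_2\le CN^{-1/2}\le C/s_t$. Therefore

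$$\mathbb E\langle L\rangle=\sum_t\big(-r_0^\top M\,\mathbb E\langle a_t\rangle+q_0^\top\bar\theta\,\mathbb Ee_{t+1}\big)+O(\mathcal E).$$

Since $\mathbb Ex^\circ_t=0$, we have $\mathbb Ee_{t+1}=\Theta\mathbb Ee_t+M\mathbb E\langle a_t\rangle$. Also $q_0^\top\bar\theta=r_0^\top(I-\Theta)$. So each summand equals $r_0^\top\Theta(\mathbb Ee_t-\mathbb Ee_{t+1})$, and the sum is $O(1+\sqrt{d_{T-1}})=O(\mathcal E)$. Finally, (10) follows from (4), (9) and $\mathcal E\le1+C\sqrt{\mathcal D}$. ∎

### C.2 The Sharp Logarithmic Bound

**Proposition 3.** *If $\Delta>0$, every admissible profile has $\mathbb E\max_n\mathcal J_n\ge Tc_*+\frac{\sigma^2}{4\Delta}\log T-C$.*

*Proof.* By (10) we may assume that $T$ is large. We bound the maximum below by an average that puts more weight on unlucky agents. Let $\eta_t=s_t^{-\omega}$, where $\omega\in(0,\frac14]$ is a small constant chosen below.

**Step 1: the cost of treating agents differently.** Put

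$$w_t=\tilde a_t-K\tilde\delta_t,\qquad\nu_t=\mathbb E\langle|w_t|_S^2\rangle,\qquad\phi_t=\mathbb E\langle|\tilde\delta_t|^2_{P-\hat\kappa I}\rangle.$$

Then $\phi_0=0$, $\phi_{t+1}\le Cd_t$ and $\nu_t\le C(d_t+d_{t-1})$, with $d_{-1}=0$. Given $\mathcal F_t$, the vectors $\xi^n_ta^n_t$ are independent and centered. Hence

$$\mathbb E\langle|\tilde\delta_{t+1}|_P^2\rangle=\mathbb E\langle|\theta\tilde\delta_t+M\tilde a_t|_P^2\rangle+(1-1/N)\,\mathbb E\langle|a_t|^2_{R-\gamma I}\rangle.$$

Also $\langle D_t\rangle\ge\hat\kappa\langle|\tilde\delta_{t+1}|^2\rangle+\gamma\langle|a_t|^2\rangle$ and $\langle|a_t|_R^2\rangle\ge\langle|\tilde a_t|_R^2\rangle$. So (1) gives

$$\nu_t\le(1+C/N)d_t+\phi_{t+1}-\phi_t.$$

Multiply by $1-\eta_t$ and sum by parts. The boundary terms vanish because $\phi_0=0$ and $\eta_{T-1}=1$. Moreover $\eta_{t+1}-\eta_t\le(2^\omega-1)\eta_t$. For $\omega$ small and $T$ large, we obtain

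$$\sum_t(1-\eta_t)\nu_t\le\sum_t(1-\eta_t/2)d_t. \tag{11}$$

**Step 2: the weights.** Let $C_1$ bound $|\zeta^\circ|/(2\Delta)$. For each agent define the martingale

$$\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t+\mathbf 1_{t<\tau'}\frac{\zeta^\circ_{t+1}}{2\Delta s_t}.$$

Here $\tau'$ is the first $t<T$ with $|\lambda_t|+C_1/s_t>\eta_t/8$, and $\tau'=T$ if there is none. Since $\eta_t$ increases, $|\lambda_{t+1}|\le\eta_t/8$ for all $t$. Also $\mathbb E\lambda_t^2\le C/s_t$.

For large $s_t$, Azuma's inequality gives

$$\mathbb P(\tau'\le t)\le\sum_{j\le t}\mathbb P(|\lambda_j|>\eta_j/16)\le\sum_{j\le t}2e^{-c\sqrt{s_j}}\le C/s_t.$$

The final bound is trivial for bounded $s_t$. Together with (5), this yields

$$\Gamma:=\sum_t\frac{\mathbb E[\mathbf 1_{t<\tau'}(\zeta^\circ_{t+1})^2]}{4\Delta s_t}=\frac{\sigma^2}{4\Delta}\log T+O(1).$$

Orthogonality of martingale increments and (4) give

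$$\mathbb E[\lambda_T\mathcal J^\circ]=2\Gamma+O(1),\qquad\Delta\sum_t\mathbb E\lambda_t^2\le\Gamma. \tag{12}$$

The weights $1+\tilde\lambda^n_T$ are positive and average to one. Thus $\max_n\mathcal J_n\ge\langle(1+\tilde\lambda_T)\mathcal J\rangle$.

Insert (9). By independence, $\mathbb E\langle\tilde\lambda_T\mathcal J^\circ\rangle=(1-1/N)\mathbb E[\lambda_T\mathcal J^\circ]$. Since $D_t$ is $\mathcal F_{t+1}$-measurable, its weight may be replaced by $1+\tilde\lambda_{t+1}\ge1-\eta_t/4$. With Lemma 4, we get

$$\mathbb E\max_n\mathcal J_n\ge Tc_*+2\Gamma+\sum_t(1-\eta_t/4)d_t+2\mathbb E\langle\tilde\lambda_TL\rangle-C\mathcal E. \tag{13}$$

**Step 3: the linear term.** The increments of $\lambda$ and $\tilde\lambda$ at time $j$ are $O(1/s_j)$. By (6) and orthogonality,

$$\mathbb E_t[\tilde\lambda_TG_t]=\tilde\lambda_t\mathbb E_tG_t+O(1/s_t),\qquad\mathbb E[\lambda_TF_t]=O(1/s_t).$$

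The quantity $\langle\tilde\lambda_TF_t\rangle$ is the empirical covariance of $N$ independent, identically distributed, bounded pairs. Its $L^2$ norm is therefore $O(1/s_t+N^{-1/2})=O(1/s_t)$. Using Lemma 4 and $\langle\tilde\lambda_t\rangle=0$, we find

$$\mathbb E\langle\tilde\lambda_TL\rangle=-\sum_t\mathbb E\langle\tilde\lambda_t\,r_0^\top M\tilde a_t\rangle+O(\mathcal E).$$

Since $r^\top(I-A)=r_0^\top(I-\theta)$ and $M^\top r=Sk$,

$$r_0^\top M\tilde a_t=k^\top Sw_t+(r_0-r)^\top(\mathbb E_t\tilde\delta_{t+1}-\tilde\delta_t).$$

The second term contributes $O(\mathcal E)$, because

$$\sum_t\mathbb E\langle\tilde\lambda_t(\tilde\delta_{t+1}-\tilde\delta_t)\rangle=\mathbb E\langle\tilde\lambda_T\tilde\delta_T\rangle-\sum_t\mathbb E\langle(\tilde\lambda_{t+1}-\tilde\lambda_t)\tilde\delta_{t+1}\rangle.$$

For the first term, apply Cauchy–Schwarz and split the result in the proportions $1-\eta_t$ and $\eta_t$:

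$$2|\mathbb E\langle\tilde\lambda_tk^\top Sw_t\rangle|\le2\sqrt{\Delta\,\nu_t\,\mathbb E\lambda_t^2}\le(1-\eta_t)\nu_t+\Delta\mathbb E\lambda_t^2+C\eta_t\sqrt{\nu_t/s_t}.$$

Substitute into (13), and use (11), (12), $\nu_t\le C(d_t+d_{t-1})$ and $1/s_t\le\eta_ts_t^{-1/2}$. This gives

$$\mathbb E\max_n\mathcal J_n\ge Tc_*+\Gamma-C+\sum_t\eta_t\Big(\frac{d_t}4-C\sqrt{\frac{d_t}{s_t}}\Big).$$

The last sum is at least $-C\sum_ts_t^{-1-\omega}\ge-C$. ∎

### C.3 Silent Encoders

**Proposition 4.** *If $c_{\rm idle}>c_*$ and $p_0=\mathbb P(Z=0)>0$, every admissible profile has $\mathbb E\max_n\mathcal J_n\ge Tc_*+c\min\{T,\log N\}-C$.*

*Proof.* Let $T_1=\min\{T,\lfloor\log N/(2\log(1/p_0))\rfloor\}$ and $t_1=T-T_1$. Call an agent *silent* if $Z^n_t=0$ for all $t_1\le t<T$. Since $p_0^{T_1}\ge N^{-1/2}$, a silent agent exists with probability at least $1-e^{-\sqrt N}$.

Choose $n^*$ uniformly among the silent agents, or among all agents if there is none. Then $n^*$ is uniformly distributed and independent of $\mathcal F_{t_1}$. By (10) with horizon $t_1$, its expected cost before time $t_1$ is at least $t_1c_*-C$.

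For $t\ge t_1$, a silent agent satisfies $x_{t+1}-x_{\rm idle}=\theta(x_t-x_{\rm idle})+\bar\theta e_t$. By convexity, its cost in round $t$ is at least $c_{\rm idle}-C|x_{t+1}-x_{\rm idle}|-C|e_{t+1}|$. Its cost from $t_1$ onward is thus at least

$$T_1c_{\rm idle}-C\Big(1+|x_{t_1}|+\sum_{t=t_1}^T|e_t|\Big).$$

Costs are nonnegative, and $\mathbb E|x^{n^*}_{t_1}|\le C(1+\sqrt{\mathcal D})$. So $X=\mathbb E\max_n\mathcal J_n-Tc_*$ satisfies

$$X\ge T_1(c_{\rm idle}-c_*)-C\sqrt{(1+T_1)(1+\mathcal D)}\ge\tfrac12T_1(c_{\rm idle}-c_*)-C(1+\mathcal D).$$

By (10), $\mathcal D\le2X+C$. Hence $X\ge cT_1-C$. ∎

### C.4 Efficient Equilibria Leave No Room for Insurance

**Proposition 5.** *If $\Delta=0$ and $1\le N'\le N/T$, every admissible profile has*

$$\mathbb E\max_n\mathcal J_n\ge Tc_*+m(N',T)-C(1+\log N').$$

*Proof.* Here $\bar\theta^\top p=0$, so $r_0=0$ and $q_0=p$. By Lemma 4, both $\mathbb E_tG_t$ and $\mathbb EF_t$ are $O(\rho^{s_t})$.

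Take $T$ disjoint groups of $N'$ agents. Let $n_i$ maximize $\mathcal J^\circ_n$ in group $i$, with ties broken uniformly using fresh independent randomness. We bound the bias caused by this selection through relative entropy, in the spirit of [16].

Fix $n$ in group $i$ and let $\mathbb Q=\mathbb P(\,\cdot\mid n_i=n)$. Its density is at most $N'$. Let $\mathrm{KL}_j$ be the relative entropy of the $\mathbb Q$-conditional law of $(Z^1_j,\dots,Z^N_j)$ given $\mathcal F_j$, with respect to its law under $\mathbb P$. The chain rule gives $\sum_j\mathbb E^{\mathbb Q}\mathrm{KL}_j\le\log N'$.

For a local family $X$ of agent $n$, (6) and Pinsker's inequality give

$$\big|\mathbb E^{\mathbb Q}[\mathbb E_{j+1}X_t-\mathbb E_jX_t\mid\mathcal F_j]\big|\le C\rho^{|t-j|}\sqrt{\mathrm{KL}_j}.$$

Sum over $j\ge t$ for $X=G$, and over all $j$ for $X=F$. By Cauchy–Schwarz,

$$\sum_t\mathbb E^{\mathbb Q}\big|\mathbb E^{\mathbb Q}[G^n_t\mid\mathcal F_t]\big|^2+\sum_t|\mathbb E^{\mathbb Q}F^n_t|^2\le C(1+\log N'). \tag{14}$$

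Now apply (9) to the right side of $\max_n\mathcal J_n\ge\frac1T\sum_i\mathcal J_{n_i}$, using $D_t\ge c|a_t|^2+c|e_{t+1}|^2$. The compliant costs contribute $Tc_*+m(N',T)$.

Since $a_t$ is $\mathcal F_t$-measurable, completing the square and using (14) gives

$$\sum_t\mathbb E^{\mathbb Q}\big[2G_t^{n\top}a^n_t+c|a^n_t|^2\big]\ge-C(1+\log N').$$

Finally, put $\Phi_t=\frac1T\sum_iF_t^{n_i}$. Then $2\Phi_t^\top e_{t+1}+c|e_{t+1}|^2\ge-|\Phi_t|^2/c$. The $F_t^{n_i}$ are bounded and independent across groups, with mean $\mathbb E^{\mathbb Q}F_t^n$. Hence $\mathbb E|\Phi_t|^2\le|\mathbb E^{\mathbb Q}F_t^n|^2+C/T$. Summing over $t$ and using (14) finishes the proof. ∎

## D Proofs of the Main Theorems

*Proof of Theorem 1.* By Lemma 1 and (4), the compliant profile has $\mathbb E\mathcal J_n=Tc_*+O(1)$ for every $n$. The matching lower bound is (10).

Now let $\|\Theta\|\le1$, and mark quantities after a deviation of agent $n$ by a prime. Then

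$$e'_{t+1}-e_{t+1}=\Theta(e'_t-e_t)+N^{-1}Z^n_t(\beta'_t-\beta^n_t).$$

Whenever $\mathbb E\sum_t|\beta'_t-\beta^n_t|^2\le CT$, it follows that

$$\sum_{t\le T}\|e_t'-e_t\|_2\le CT^2/N\le C. \tag{15}$$

(i) A profitable deviation from compliance has expected cost at most $CT$, so (15) applies. With Lemma 1, this gives $\sum_{t\le T}\|e'_t\|_2\le C$. Apply (9) to the deviating agent. Since $\mathbb E_tG_t=O(\rho^{s_t})$ and $F_t$ is bounded,

$$\mathbb E\mathcal J'_n\ge Tc_*-C+\sum_t\mathbb E\big(\gamma|a'_t|^2-C\rho^{s_t}|a'_t|\big)\ge Tc_*-C.$$

(ii) Let agent $n$ have the largest expected cost, $Tc_*+X$. We may assume $X\le T$. By (10), $X\ge\mathcal D/2-C$.

Let this agent deviate to the control of a selfish frozen agent driven by its own encodings. This control is bounded, so (15) applies and $\sum_{t\le T}\mathbb E|e'_t|^2\le C(1+\mathcal D)$. By (3), the frozen agent has expected cost $T(c_*-\Delta)+O(1)$. Its state is bounded, and differs from the true state by at most $C\rho^t+C\sum_{j<t}\rho^{t-j}|e'_j|$. Thus

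$$\mathbb E\mathcal J_n'\le T(c_*-\Delta)+C+C\sum_{t\le T}\mathbb E(|e'_t|+|e'_t|^2)\le T(c_*-\Delta/2)+C(1+\mathcal D).$$

The $\varepsilon$-Nash property gives $\mathbb E\mathcal J_n'\ge Tc_*-C-\varepsilon$. Hence $\mathcal D\ge cT-C(1+\varepsilon)$, and the claim follows from $X\ge\mathcal D/2-C$. ∎

*Proof of Theorem 2.* By the first assertion of Theorem 1,

$$\mathrm{Gap}_{N,T}=\inf_\beta\mathbb E\max_n\mathcal J_n-Tc_*+O(1).$$

Parts (i) and (ii) now follow from Propositions 2, 3 and 4.

In part (iii), the upper bounds follow from Lemmas 1 and 3 applied to the compliant profile. For the sharp lower bound, apply Proposition 5 and Lemma 3 with $N'=\lfloor N/T\rfloor$. In the stated range, $\log N'\sim\log N=o(\sqrt{T\log N})$.

For the general lower bound, Lemma 3 gives $N_0$ and $\varepsilon_0>0$ such that $m(N',T)\ge\sigma\sqrt{T\log N'}$ whenever $N'\ge N_0$ and $\log N'\le\varepsilon_0T$. After decreasing $\varepsilon_0$, Proposition 5 gives

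$$\mathrm{Gap}_{N,T}\ge\tfrac\sigma2\sqrt{T\log N'}-C$$

for every such $N'\le N/T$. Take $N'=\lfloor\min\{N/T,e^{\varepsilon_0T}\}\rfloor$. Since $N/T\ge\sqrt N\ge T$, for large $T$ we have $N'\ge N_0$ and $\log N'\ge c\min\{T,\log N\}$. ∎
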